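\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{formaltheorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{How Many Backward Passes?\\ An Exact Pass--Sample Trade-off for Cross-Layer Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

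\begin{document}
\maketitle

\begin{abstract}
Layer-wise training can be improved by going back: once the upper layers have learned something, the lower ones are retrained through them, and the cycle is repeated. We determine what each such return is worth. In a Gaussian patch model with a general trigonometric link, we consider all learners that work in $P$ stages. A stage may train everything above a frozen narrow first layer, or retrain the first layer through frozen upper layers, with any architecture, loss and optimizer and with reuse of the data. Under mild regularity conditions, the optimal sample complexity of feature recovery is $\exp((1+o(1))\Lambda_P^2)$, where $\Lambda_P$ is computed from the frequencies of the link by an explicit recursion. The lower bound is information-theoretic. It is attained by $P$ spectral passes of backward-coupling type, so a stage trained to convergence is worth no more than one spectral correction. Joint gradient descent from random initialization achieves the $P=\infty$ exponent up to a constant factor. Two separations follow. For every $P$ there is a target, with patches of dimension $d$, that joint training learns in polynomial time, as do $P+1$ passes, while every $P$-stage learner needs $e^{\Omega(d)}$ samples. On a staircase with $m$ steps, $P$ stages need $d^{\Theta(m/P)}$ samples and joint training needs $d^{O(1)}$.
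\end{abstract}

\section{Introduction}
\label{sec:introduction}

Most guarantees for hierarchical feature learning train one layer at a time, from the input upward \citep{tabanelli2026,ren2026,daniely2026}. Networks in practice train all their layers together, so that a lower layer keeps receiving new signals as the layers above it improve. Between these extremes lie the schedules that freeze part of the network, train the rest, and exchange the roles a number of times. If a few exchanges always sufficed, the theory of joint training could be reduced to that of layer-wise training. We therefore ask:
\begin{center}
\emph{How many times must training return to the lower layers, and what does it cost to return less often?}
\end{center}

The question comes from the work of \citet{dandi2026b}, who add backward passes to Neural Low-Degree Filtering (Neural LoFi; \citealp{dandi2026a}). Their algorithm, BackLoFi, multiplies the label by a response of the fitted upper layers and uses the product to select new lower features by a spectral step. They describe a \emph{deep staircase}, in which one such pass exposes directions missed by the forward statistic, and they observe on CIFAR-10 that a few passes reproduce much of the gain of joint training. Their separation is a population calculation about one statistic. They leave open the behavior of repeated corrections and finite-sample guarantees with learned responses.

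Other comparisons with layer-wise training concern a single sweep. \citet{allenzhu2023} prove that joint training corrects lower features, and support the failure of layer-wise training by experiments and informal arguments. \citet[App.~C.7]{barak2022} give a parity task on which the layer-by-layer gradient vanishes, and find empirically that end-to-end training succeeds. Joint training has been analyzed for multiscale single-index targets \citep{bruna2026,dai2026}, which a one-shot spectral method also learns. We know of no lower bound against schedules that revisit layers.

In this paper we compute the whole trade-off between the number of stages and the number of samples, for a general class of links. The answer rests on one rule. During a stage, a Fourier component of the target is visible from $e^{\Lambda^2}$ samples when its frequency has norm at most $\Lambda$ \emph{in the features that were unknown when the stage began}. Features discovered during the stage do not help until the next one. Theorem~\ref{thm:lower} shows that no learner beats this rule, even with unlimited computation and exact per-sample gradients. Theorem~\ref{thm:spectral} shows that spectral passes with learned responses attain it, with the same constant in the exponent.

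Our second contribution is a global analysis of joint gradient descent in the same model. Theorem~\ref{thm:joint} shows that it applies the rule as many times as the target requires. A single potential function controls the whole trajectory, and it decreases at a rate given by the cross-layer operator of the residual.

Together, these results show that no bounded number of passes reproduces joint training, and that each additional stage can reduce the sample complexity from exponential to polynomial. Section~\ref{sec:staircases} gives two explicit examples.

\section{Training in stages}
\label{sec:setting}

\paragraph{The teacher ---}
An input $X\in\R^{D\times d}$ consists of $D$ patches $x_1,\dots,x_D\in\R^d$, its rows, and has independent standard Gaussian entries. Each of $m$ features applies a filter $u_j$ to every patch and combines the results with upper weights $v_j$:
\[
 Z_j=v_j^\top Xu_j,\qquad j\in[m].
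\]
The matrices $U=[u_j]\in\R^{d\times m}$ and $V=[v_j]\in\R^{D\times m}$ are independent uniformly random \emph{frames}, meaning matrices with orthonormal columns. The data are $n$ independent pairs $(X_\mu,y_\mu)$ with $y\in\{\pm1\}$ and
\begin{equation}
 \E[y\mid X]=f(X)=g(Z),\qquad g(z)=\sum_{\xi\in\Omega}a_\xi e^{\ii\ip{\xi}{z}}.
 \label{eq:teacher}
\end{equation}
Here $\Omega=-\Omega\subset\R^m$ is finite, $a_{-\xi}=\overline{a_\xi}$, and $\sum_\xi|a_\xi|\le1/2$. The link may depend on $d$.

\begin{assumption}[Sizes]
\label{ass:sizes}
For a fixed integer $\kappa\ge3$, set $S=d^\kappa$ and $D=S^8$. We take $m\le\sqrt d$, $P\le d$, and $d$ sufficiently large. These exponents are not optimized.
\end{assumption}

\begin{assumption}[Link]
\label{ass:link}
All frequencies have norm at most $d$. The moduli $|a_\xi|$, the moduli of the nonzero coordinates of each $\xi$, and the distances between distinct frequencies are at least $1/d$. Every $j\in[m]$ lies in the support of some frequency.
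\end{assumption}

In particular $|\Omega|\le d$. The \emph{risk} of a predictor is $\E_X(\widehat f-f)^2$. The best risk available from the features in a set $K\subseteq[m]$ is
\[
 \mathcal R(K)=\E\Var\bigl(g(Z)\mid Z_K\bigr).
\]

\paragraph{Stages ---}
We describe a learner only by how it reads the data.

\begin{definition}[$P$-stage learner]
\label{def:learner}
The learner is given all the labels. At the start of stage $p=1,\dots,P$, using everything it has seen, it fixes
\begin{enumerate}
 \item a first layer $\varphi_p:\R^d\to\{0,1\}^{s_p}$ and a set of samples to feed to it;
 \item a family $\mathcal Q_p$ of at most $2^S$ functions $\R^{D\times d}\to\{0,1\}$, called \emph{probes}.
\end{enumerate}
It receives the activations $\varphi_p(x_{\mu,i})$ of all patches of the chosen samples. It may then ask adaptively for values $Q(X_\mu)$, with $Q\in\mathcal Q_p$ and $\mu\le n$. Over the whole run, each sample is read through at most $s$ activation bits per patch and at most $S$ probes. Memory, computation and randomness are unlimited, and the link may be known.
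\end{definition}

\paragraph{What a stage contains ---}
Consider any network, in finite precision, whose first layer acts on each patch separately. While that layer is frozen, every way of training the rest is a function of the labels and activations, and so fits in one stage. The upper network may have any depth, width and nonlinearity.

Now freeze everything except a block of parameters stored in at most $S/2$ bits, such as the first layer together with an auxiliary head. A binary digit of a per-sample gradient is a Boolean function of $X$, indexed by the value of the block, the label and the position of the digit. These functions form a family of probes. Training the block therefore fits in one stage, for any loss, optimizer, batch size and number of updates. Each sample can be revisited until $S$ digits have been taken from it, and $S$ is an arbitrary fixed power of $d$.

Thus a sweep of block-coordinate training through all the layers costs two stages, whatever the depth. So does forward Neural LoFi with a patchwise first filter. So does a pass of BackLoFi, provided its cross-layer statistic at the first boundary fits in the probe budget. A stage cannot move the first layer while also training a large upper layer.

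We will require $s\le cd$. Some restriction of this kind is needed, since a first layer that copies its patch hands the raw data to the upper layers.

\paragraph{The frequencies visible in a stage ---}
For $\Lambda\ge0$, put $K_0=\emptyset$ and
\begin{equation}
 K_p(\Lambda)=\bigcup\bigl\{\supp\xi:\ \xi\in\Omega,\ \|\xi_{[m]\setminus K_{p-1}(\Lambda)}\|\le\Lambda\bigr\},
 \qquad
 \Lambda_P=\min\{\Lambda:K_P(\Lambda)=[m]\}.
 \label{eq:recursion}
\end{equation}
The sets increase with $p$ and $\Lambda$, and they are constant from $p=m$ on. We write $K_\infty=K_m$ and $\Lambda_\infty=\Lambda_m$.

\begin{theorem}[Informal: a stage is a low-pass filter]
\label{thm:lower}
Let $\log d\ll\Lambda^2\ll d$. A $P$-stage learner with $n\le e^{(1-\varepsilon)\Lambda^2}$ samples learns nothing about the features outside $K_P(\Lambda)$, and its risk is at least $\mathcal R(K_P(\Lambda))-o(1)$. See App.~\ref{app:lower} for the bound at every $n$ and $\Lambda$.
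\end{theorem}

The difficulty is that the learner can identify a new feature early in a stage and choose all later probes with that knowledge. We show that no probe available in the stage, and no combination of $S$ of them, can make use of it.

\paragraph{Spectral passes ---}
For the matching upper bound we follow the backward coupling of \citet{dandi2026b}. Given current frames $W_1\in\R^{d\times m}$ and $W_2\in\R^{D\times m}$, the network computes the code $h=W_2^\top XW_1$. An upper response $\psi$ defines the cross-layer matrix
\begin{equation}
 A_\psi=\E\bigl[y\,(\psi X-\nabla\psi)\bigr]=\E[\psi\,\nabla f]\in\mathbb C^{D\times d},
 \label{eq:cross}
\end{equation}
where the second equality is Gaussian integration by parts. Its rows lie in the span of the filters, and its columns in the span of the upper weights.

Our responses are Fourier features of the code, multiplied by normalized Hermite polynomials $H_\alpha$ that separate nearby frequencies. The degree needed is measured by $r=r(\Lambda)$, the least integer $r\ge1$ such that
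\begin{equation}
 \#\bigl\{\xi'\in\Omega:\|\xi'-\xi\|\le2\Lambda+4\sqrt{r\log D}\bigr\}\le r\qquad\text{for all }\xi\in\Omega.
 \label{eq:crowding}
\end{equation}
We always have $r\le|\Omega|$. Matrix norms and inner products are Frobenius unless marked otherwise.

\begin{algorithm}[ht]
\caption{Spectral passes with learned responses}
\label{alg:spectral}
\begin{algorithmic}[1]
\State Start from arbitrary frames $W_1,W_2$.
\For{$p=1,\dots,P$}
 \State Let $\mathcal Z$ be a $\frac1{2d}$-net of $\{W_2BW_1^\top:\|B\|\le d\}$, of size $d^{O(m^2)}$.
 \State From fresh samples, estimate $A_\psi$ for all $\psi=e^{-\ii\ip{\zeta}{X}}H_\alpha(X)$ with $\zeta\in\mathcal Z$, $|\alpha|<r$.
 \State $W_1\gets$ a frame $W$ minimizing $\max_\psi\|\widehat A_\psi(I-WW^\top)\|$.
 \State $W_2\gets$ a frame $W$ minimizing $\max_\psi\|(I-WW^\top)\widehat A_\psi\|$.
\EndFor
\State \Return $W_1,W_2$
\end{algorithmic}
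\end{algorithm}

\begin{theorem}[Informal: spectral passes are optimal]
\label{thm:spectral}
Algorithm~\ref{alg:spectral} is a $P$-stage learner, and it recovers every feature in $K_P(\Lambda)$ from $D^{O(r)}e^{\Lambda^2}$ samples. For fixed $m$, its two minimizations can be replaced by singular value decompositions. See App.~\ref{app:spectral}.
\end{theorem}

Say that a learner \emph{recovers the features} if, with probability at least $1/2$, it outputs two $m$-dimensional subspaces, one within distance $1/2$ of every $u_j$ and the other within distance $1/2$ of every $v_j$. Let $n_P^\star$ be the least sample size at which some $P$-stage learner does so.

\begin{corollary}[The pass--sample trade-off]
\label{cor:exact}
Suppose that $s=o(d)$ and $r(\Lambda_P)\log d\ll\Lambda_P^2\ll d$. Then
\[
 \log n_P^\star=(1+o(1))\,\Lambda_P^2 .
\]
\end{corollary}

The conditions hold, for example, for $g(z)=g_0(\lambda z)$, where $g_0$ is any fixed link of the form \eqref{eq:teacher} that uses all its coordinates and $\log d\ll\lambda^2\ll d$. At the level of this exponent, nothing is gained by optimizing a stage for longer, by enlarging the upper network, or by reusing data.

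\section{Lessons from joint training}
\label{sec:joint}

\paragraph{Training both layers at once ---}
We now train the network
\begin{equation}
 \widehat f(X)=F_w(W_2^\top XW_1),\qquad F_w(h)=\sum_{(\rho,\phi)\in\mathcal N}w_{\rho,\phi}\cos(\ip{\rho}{h}+\phi),
 \label{eq:student}
\end{equation}
where $\mathcal N$ is a $\delta$-net of $\{\rho\in\R^{m\times m}:\|\rho\|\le d\}\times[0,2\pi]$. It consists of a patch embedding, a layer that mixes positions, a fixed nonlinear lift and a readout. As in BackLoFi, the readout is refitted whenever the features change.

\begin{algorithm}[ht]
\caption{Joint gradient descent}
\label{alg:joint}
\begin{algorithmic}[1]
\Require Step size $\eta$, batch size $b$, mesh $\delta$, number of steps $T$.
\State Draw uniformly random frames $W_1,W_2$.
\For{$t=1,\dots,T$}
 \State Fit $w$ by least squares on a fresh batch, subject to $\|w\|_1\le1$.
 \State On another fresh batch, take a gradient step on the square loss in $(W_1,W_2)$ jointly.
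 \State Orthonormalize the columns of $W_1$ and of $W_2$.
\EndFor
\State Refit $w$ and \Return $\widehat f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal: joint training climbs the whole staircase]
\label{thm:joint}
From random initialization, Algorithm~\ref{alg:joint} reaches risk $\mathcal R(K_\infty(\Lambda))+d^{-2}$ with $(D^{r}e^{\Lambda^2})^{O(1)}$ samples and steps. See App.~\ref{app:joint}.
\end{theorem}

\paragraph{The cross-layer operator as a rate of progress ---}
Let $G_1=U^\top W_1W_1^\top U$ and $G_2=V^\top W_2W_2^\top V$ be the overlaps of the two layers with the teacher. Let
\[
 \Gamma=\E\bigl\|\E[(y-\E[y\mid h])\,X\mid h]\bigr\|^2 .
\]
This is the squared Hilbert--Schmidt norm of the operator that correlates the residual with an upper response $\psi(h)$ and the input. Along the population gradient flow with optimal readout, we show that
\begin{equation}
 \frac{d}{dt}\bigl(\tr G_1^{-1}+\tr G_2^{-1}\bigr)\le-2\Gamma .
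 \label{eq:potential}
\end{equation}
The inequality holds along the whole trajectory, with no small-initialization condition. The potential starts at a polynomial value, so $\Gamma$ must become small. When it is small, no frequency within distance $\Lambda$ of the learned subspace can have been left unlearned, and the recursion \eqref{eq:recursion} has run to its end.

\section{Two deep staircases}
\label{sec:staircases}

In both examples $s=o(d)$. The proofs are in App.~\ref{app:examples}.

\paragraph{A staircase whose steps can be merged ---}
The first link is the trigonometric counterpart of $z_1+z_1z_2+\cdots+z_1\cdots z_m$:
\begin{equation}
 g(z)=\frac1{2m}\sum_{t=1}^m\sin\bigl(\lambda(z_1+\cdots+z_t)\bigr).
 \label{eq:plain}
\end{equation}
Climbing $k$ steps in one stage requires $\Lambda^2=k\lambda^2$.

\begin{corollary}
\label{cor:plain}
Let $P\le m\le\sqrt d$. If $\log d\ll\lambda^2\ll d/m$, then $\log n_P^\star=(1+o(1))\lambda^2\lceil m/P\rceil$. If $\lambda^2=200\log D$, then:
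\begin{enumerate}
 \item $n_P^\star=d^{\Theta(m/P)}$;
 \item for each fixed integer $k\ge1$, every $P$-stage learner with $n\le d^k$ has expected risk at least $(1-kP/m-o(1))\Var g(Z)$;
 \item joint gradient descent reaches risk $o(\Var g(Z))$ from $d^{O(1)}$ samples, with high probability.
\end{enumerate}
\end{corollary}

With $m=\lfloor\sqrt d\rfloor$, a learner with polynomially many samples needs $\Omega(\sqrt d)$ stages to explain a constant fraction of what joint training explains.

\paragraph{A staircase on which every stage counts ---}
In the second link, each feature sets the phase at which the next one acts. With $z_0=0$, let
\begin{equation}
 g(z)=\frac1{2m}\sum_{t=1}^m\sin\bigl(\sqrt d\,z_{t-1}+z_t\bigr).
 \label{eq:gated}
\end{equation}

\begin{corollary}[Exponential hierarchy]
\label{cor:gated}
There is $c>0$ such that, for $2\le m\le\sqrt d$:
\begin{enumerate}
 \item $n_m^\star\le d^{O(1)}$, while $n_{m-1}^\star\ge e^{cd}$;
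 \item for $1\le P<m$, every $P$-stage learner with $n\le e^{cd}$ has expected risk at least $\bigl(1-\frac{P+1/2}{m}\bigr)\Var g(Z)$;
 \item joint gradient descent reaches risk $d^{-2}$ from $d^{O(1)}$ samples, with high probability.
\end{enumerate}
The exponents do not depend on $m$. For fixed $m$, both upper bounds are achieved in polynomial time.
\end{corollary}

\section{Conclusion}
In this model the value of a backward pass can be computed exactly. A stage advances the recursion \eqref{eq:recursion} by one step, whether it consists of one spectral correction or of a long optimization, and joint gradient descent runs the recursion to completion. This supports spectral passes as a surrogate for training in stages. It also shows that a surrogate for joint training must let the number of passes grow with the target.

The model is stylized. Its features are bilinear in the weights, all the nonlinearity is in the link, and $D$ is a large power of $d$. We do not treat the quadratic teacher of \citet{dandi2026b} or their predicted $d^3$ threshold. The lower bound needs a narrow first layer. Both algorithms use a number of responses exponential in $m^2$, so for growing $m$ the separations concern samples and not time. The sharp constant in the exponent for joint gradient descent remains open.

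\appendix

\section{Further related works}
\label{app:related}

\paragraph{Limits of local training ---}
\citet{baldi2016} argue that deep weights need a channel carrying information about the targets. \citet{wang2021} observe that greedy modules discard information needed later, and \citet{mansur2026} find that width closes much of the gap to end-to-end training. The latter is consistent with the role of the narrow first layer in Theorem~\ref{thm:lower}.

\paragraph{Staircases and periodic targets ---}
The recursion \eqref{eq:recursion} is a frequency analogue of the leap of \citet{abbe2023} and of the subspace conditioning of \citet{dandi2024}, who describe what successive gradient steps learn. One of our stages contains arbitrarily many steps. That gradients carry exponentially little information about a high-frequency ridge function was shown by \citet{shamir2018}.

\paragraph{Rounds of interaction ---}
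Hiding one secret behind another is the idea of pointer chasing \citep{nisan1993} and of masked parity \citep{klnrs2011}, and \eqref{eq:gated} is a Gaussian version of it. Exponential separations between interactive and non-interactive learning appear in \citet{klnrs2011} and \citet{dagan2020}, through statistical queries. Our learners are adaptive within each stage and may return to a sample, which in related models can help exponentially \citep{joseph2020}. We therefore work directly with the product structure of transcripts, as is usual in distributed estimation \citep{braverman2016}.

\paragraph{Origins of the techniques ---}
Bounding a conditional mean by a high moment is the standard route to level-$k$ inequalities \citep{odonnell2014}. The annihilating polynomial in Lemma~\ref{lem:isolation} is Prony's device. The gradient formula in Lemma~\ref{lem:flow} is a two-factor version of the Grassmannian flow of \citet{bietti2023}, who prove global convergence of the population flow for a single unstructured projection with an optimally fitted link.

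\section{A stage is a low-pass filter: proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Assumptions and formal statement}

Assumptions~\ref{ass:sizes} and~\ref{ass:link} hold in all the appendices. The letters $c,C$ denote positive constants that depend at most on $\kappa$ and $\varepsilon$. We write $\gamma$ for the standard Gaussian measure, and $\E[\,\cdot\mid A]$ for the $\gamma$-mean over a set $A$. Put
\[
 \theta_\xi=V\diag(\xi)U^\top,\qquad\text{so that}\qquad f(X)=\sum_\xi a_\xi e^{\ii\ip{\theta_\xi}{X}}.
\]
The map $\xi\mapsto\theta_\xi$ is a linear isometry. The transcript $\tau_p$ is everything the learner has seen by the end of stage $p$, and $\tau_0$ is the list of labels.

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:lower}]
\label{thm:lower-formal}
For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Consider a $P$-stage learner with $s\le cd$. Let $\Lambda\ge0$, $K=K_P(\Lambda)$, and
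\[
 \Delta=CP\sqrt n\,\bigl(e^{-(1-\varepsilon)\Lambda^2/2}+e^{-cd}\bigr).
\]
The law of $(U,V,\tau_P)$ is within total variation distance $\Delta$ of a law with the same marginal on $(U,V)$, under which $\tau_P$ is conditionally independent of $(U,V)$ given $(U_K,V_K)$. Consequently:
\begin{enumerate}
 \item if the learner outputs an orthogonal projector $\widehat\Pi$ of rank $m$, then $\E\|\widehat\Pi u_j\|^2\le2m/d+\Delta$ for $j\notin K$;
 \item if it outputs a predictor, its expected risk is at least $\mathcal R(K)-\Delta-d^{-2}$.
\end{enumerate}
\end{formaltheorem}

\subsection{Proof}

\paragraph{Proof sketch.}
What the learner knows about a sample is a cell containing it. Lemma~\ref{lem:cells} shows that this cell is rarely small. Proposition~\ref{prop:filter} shows that a Fourier mode with a large unknown part has a small mean on \emph{every} cell of this size that the stage could produce. Lemma~\ref{lem:kl} converts small means into a bound on the information gained. We then replace the target by its visible part, one stage at a time.

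\medskip
By conditioning on its random seed, we may take the learner to be deterministic. We also take it to be defined, within its budgets, on all sequences of answers, including inconsistent ones. Each answer concerns one sample. Given the labels, the inputs that produce $\tau_p$ therefore form a product $\prod_\mu A_\mu^p$, with
\[
 A_\mu^p=R_\mu^p\cap E_\mu^p .
\]
Here $R_\mu^p$ records the activations and is a product over the $D$ patches, while $E_\mu^p$ records the probes. Cells of measure zero are ignored. The set $E_\mu^p$ belongs to the family $\mathcal E_p$ of all sets obtained by fixing the values of at most $S$ probes from $\mathcal Q_1\cup\dots\cup\mathcal Q_p$. This family is determined by $\tau_{p-1}$, and
\[
 |\mathcal E_p|\le(2P2^S+1)^S\le2^{2S^2}.
\]
Since $|f|\le1/2$, conditioning on a label multiplies the density of the input by a function whose largest and smallest values have ratio at most $3$.

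\begin{lemma}[Cells are rarely small]
\label{lem:cells}
For each $\mu$ and $p$, with probability at least $1-6\cdot2^{-S}$,
\begin{equation}
 \gamma(R_\mu^p)\ge2^{-Ds-2S}\qquad\text{and}\qquad\gamma(E_\mu^p\mid R_\mu^p)\ge2^{-2S}.
 \label{eq:typical}
\end{equation}
\end{lemma}
\begin{proof}
Fix the teacher, the labels and the other inputs. For $\sigma\in\{0,1\}^S$, run the learner for $p$ stages, giving it the true activations of $X_\mu$ but answering its $k$th probe of sample $\mu$ with $\sigma_k$. This run partitions $\R^{D\times d}$ into at most $2^{Ds}$ product sets $R$.

The true run coincides with one of these runs, namely the one in which $\sigma$ lists the true answers followed by zeros. The pair $(\sigma,R)$ then determines $\tau_p$, and $R_\mu^p=R$. The inputs that violate the first inequality have measure at most $2^{S+Ds}2^{-Ds-2S}=2^{-S}$. Those that violate the second have measure at most $\sum_\sigma\sum_R2^{-2S}\gamma(R)=2^{-S}$. The conditional density of $X_\mu$ is at most $3$.
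\end{proof}

The main estimate holds uniformly over the family of cells.

\begin{proposition}[Uniform damping of unknown frequencies]
\label{prop:filter}
Let $s\le c_0d$, where $c_0=(\varepsilon/6)^4/1000$. Fix a product set $R=R_1\times\dots\times R_D$ with $\gamma(R)\ge2^{-Ds-2S}$, a family $\mathcal E$ of at most $2^{2S^2}$ sets, a set $K\subseteq[m]$, and the columns $U_K,V_K$. With probability at least $1-e^{-cd}$ over the remaining columns,
\begin{equation}
 \bigl|\E[e^{\ii\ip{\theta_\xi}{X}}\mid R\cap E]\bigr|\le4e^{-(1-\varepsilon)\|\xi_{K^c}\|^2/2}
 \label{eq:damping}
\end{equation}
for all $\xi\in\Omega$ and all $E\in\mathcal E$ with $\gamma(E\mid R)\ge2^{-2S}$.
\end{proposition}
\begin{proof}
Put $\beta=\varepsilon/6$. The remaining columns form independent uniform frames $U'$ and $V'$ in the orthogonal complements of $U_K$ and $V_K$. We use concentration on the sphere: a $1$-Lipschitz function of a uniform unit vector in dimension $k$ deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$ \citep[Sec.~5.1]{vershynin2018}.

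\emph{Step 1: most patches keep their variance along $U'$.}
The measure $\nu=\gamma(\cdot\mid R)$ is the product of the measures $\nu_i=\gamma(\cdot\mid R_i)$. The numbers $k_i=\log(1/\gamma(R_i))$ sum to at most $2c_0dD$. Hence the set $I=\{i:k_i\le2c_0d/\beta\}$ omits at most $\beta D$ patches.

Let $i\in I$, and let $\Sigma_i$ be the covariance of $\nu_i$. Gaussians maximize entropy at fixed covariance, so
\[
 k_i=\mathrm{KL}(\nu_i\|\gamma)\ge\tfrac12\sum_{\lambda\in\operatorname{spec}\Sigma_i}(\lambda-1-\log\lambda).
\]
An eigenvalue below $1-\beta$ contributes at least $\beta^2/4$ to the right side. The projector $N_i$ onto such eigenvalues thus has rank at most $4k_i/\beta^2\le\beta d/100$.

For a unit vector $a$ we have $\E\|N_iU'a\|^2\le\beta/50$, so $\|N_iU'a\|\le\sqrt\beta/2$ except with probability $2e^{-c\beta d}$. Take a union bound over $i$ and over a $\frac12$-net of at most $5^m$ vectors $a$. With probability $1-e^{-cd}$ we get $\|N_iU'\|_{\rm op}^2\le\beta$ for all $i\in I$. Fix such a $U'$. Then $t^\top\Sigma_it\ge(1-2\beta)\|t\|^2$ for every $t$ in its span.

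For $i\in I$ we have $k_i\le d$. Every unit linear form therefore has tail at most $2e^{d-u^2/2}$ at level $u$ under $\nu_i$, and third absolute moment at most $Cd^{3/2}$. Let $\chi_i$ be the characteristic function of $\nu_i$. With $x,x'$ independent draws from $\nu_i$,
\begin{equation}
 |\chi_i(t)|^2=\E\cos\ip{t}{x-x'}\le1-t^\top\Sigma_it+Cd^{3/2}\|t\|^3\le e^{-(1-3\beta)\|t\|^2}
 \label{eq:char}
\end{equation}
whenever $i\in I$, $t\in\operatorname{span}U'$ and $\|t\|\le2d^{-2}$.

\emph{Step 2: few $V'$ are bad for a given cell.}
Fix $\xi$ and an admissible $E$, and write $\xi'=\xi_{K^c}$. Let $\mathcal B$ be the set of $V'$ for which \eqref{eq:damping} fails. Suppose that it has probability greater than $2^{-3S^2}$. For $V'\in\mathcal B$, choose a unit complex number $\omega(V')$ whose product with the conditional mean in \eqref{eq:damping} is positive, and set
\[
 J(X)=\E_{V'}\bigl[\omega(V')\,e^{\ii\ip{V'\diag(\xi')U'^\top}{X}}\bigm|V'\in\mathcal B\bigr].
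\]
The columns in $K$ contribute a factor of modulus one that does not depend on $V'$. H\"older's inequality with $q=2S$ gives
\begin{equation}
 4e^{-(1-\varepsilon)\|\xi'\|^2/2}<\E[\,|J|\mid R\cap E]\le\nu(E)^{-1/q}\|J\|_{L^q(\nu)}\le2\|J\|_{L^q(\nu)}.
 \label{eq:holder}
\end{equation}
Let $V^1,\dots,V^q$ be independent copies of $V'$ conditioned on $\mathcal B$. Put $Y=\sum_{a\le q/2}V^a-\sum_{a>q/2}V^a$. Expanding $J^{q/2}\overline J^{q/2}$ yields
\[
 \|J\|_{L^q(\nu)}^q\le\E\prod_{i\in I}|\chi_i(t_i)|,\qquad t_i=\sum_{j\notin K}\xi_jY_{ij}u_j .
\]
Consider the event that, for all $j\notin K$ and all $a\ne b$, the columns satisfy
\[
 \|v_j^a\|_\infty\le S^{-2},\qquad\|(v_j^a)_I\|^2\ge1-2\beta,\qquad|\ip{(v_j^a)_I}{(v_j^b)_I}|\le\beta/q .
\]
For unconditioned copies it fails with probability at most $e^{-cS^4}$, by concentration on the sphere and $D=S^8$. For the conditioned copies it fails with probability at most $2^{3S^2q}e^{-cS^4}\le e^{-qd^2}$. On this event, $\|t_i\|\le dqS^{-2}\le2d^{-2}$ and
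\[
 \sum_{i\in I}\|t_i\|^2=\sum_{j\notin K}\xi_j^2\sum_{i\in I}Y_{ij}^2\ge(1-3\beta)\,q\,\|\xi'\|^2 .
\]
By \eqref{eq:char}, $\|J\|_{L^q(\nu)}^q\le2e^{-(1-6\beta)q\|\xi'\|^2/2}$. This contradicts \eqref{eq:holder}.

Thus $\mathcal B$ has probability at most $2^{-3S^2}$. A union bound over the at most $d\,2^{2S^2}$ pairs $(\xi,E)$ completes the proof.
\end{proof}

Write $K_p=K_p(\Lambda)$. The part of the target that is visible in stage $p$ is
\[
 f_p(X)=\sum_{\xi:\ \|\xi_{K_{p-1}^c}\|\le\Lambda}a_\xi e^{\ii\ip{\theta_\xi}{X}}.
\]
It is real, is bounded by $1/2$, and depends only on the columns in $K_p$. Given the teacher and $\tau_{p-1}$, let $\mathsf P_p$ be the conditional law of $\tau_p$. Let $\mathsf Q_p$ be the conditional law it would have if the labels had mean $f_p$.

\begin{lemma}[Information gained in one stage]
\label{lem:kl}
With $b_\mu=\E[f-f_p\mid A_\mu^p]$, we have $\mathrm{KL}(\mathsf P_p\|\mathsf Q_p)\le C\sum_\mu\E_{\mathsf P_p}b_\mu^2$.
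\end{lemma}
\begin{proof}
Let $\pi_\mu(A)=\gamma(A)(1+y_\mu\E[f\mid A])$, and define $\pi'_\mu$ in the same way from $f_p$. Their ratio $\varrho_\mu=\pi'_\mu/\pi_\mu$ lies in $[1/3,3]$. By the product structure,
\[
 \mathsf P_p(\tau_p)=\prod_\mu\frac{\pi_\mu(A_\mu^p)}{\pi_\mu(A_\mu^{p-1})},\qquad
 \frac{\mathsf Q_p(\tau_p)}{\mathsf P_p(\tau_p)}=\prod_\mu\ell_\mu,\qquad
 \ell_\mu=\frac{\varrho_\mu(A_\mu^p)}{\varrho_\mu(A_\mu^{p-1})}.
\]
The inputs are conditionally independent. When all but $X_\mu$ are fixed, the possible cells $A_\mu^p$ partition $A_\mu^{p-1}$, so $\E_{\mathsf P_p}\ell_\mu=1$. On $[1/9,9]$ we have $-\log\ell\le1-\ell+C(1-\ell)^2$. Therefore
\[
 \E[-\log\ell_\mu]\le C\Var\varrho_\mu(A_\mu^p)\le C\,\E\bigl(\varrho_\mu(A_\mu^p)-1\bigr)^2 .
\]
Finally, $|\varrho_\mu(A_\mu^p)-1|\le2|b_\mu|$. Sum over $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-formal}]
Let $\mathbb P_p$ be the true law of $(U,V,\tau_p)$. The vector $Z$ is standard Gaussian for every teacher, so $\tau_0$ is independent of $(U,V)$. Set $\mathbb Q_0=\mathbb P_0$, and obtain $\mathbb Q_p$ from $\mathbb Q_{p-1}$ by applying the kernel $\mathsf Q_p$. By induction, under $\mathbb Q_p$ the transcript is conditionally independent of the teacher given the columns in $K_p$.

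Let $e_p=\mathrm{TV}(\mathbb P_p,\mathbb Q_p)$, and let $\mathbb M$ be the minimum of the measures $\mathbb P_{p-1}$ and $\mathbb Q_{p-1}$. Coupling, Pinsker's inequality, Cauchy--Schwarz and Lemma~\ref{lem:kl} give
\begin{equation}
 e_p-e_{p-1}\le\int\mathrm{TV}(\mathsf P_p,\mathsf Q_p)\,d\mathbb M\le C\Bigl(\sum_\mu\int\E_{\mathsf P_p}b_\mu^2\,d\mathbb M\Bigr)^{1/2}.
 \label{eq:hybrid}
\end{equation}
Call a product set $R$ \emph{bad} for the teacher if $\gamma(R)\ge2^{-Ds-2S}$ and the conclusion of Proposition~\ref{prop:filter} fails for $(R,\mathcal E_p,K_{p-1})$. We always have $|b_\mu|\le1/2$. If \eqref{eq:typical} holds and $R_\mu^p$ is not bad, then $|b_\mu|\le2e^{-(1-\varepsilon)\Lambda^2/2}$.

Since $\mathbb M\le\mathbb P_{p-1}$, the failure of \eqref{eq:typical} contributes at most $6\cdot2^{-S}$ to each integral in \eqref{eq:hybrid}.

For the other failure, note that $R_\mu^p=R(\tau_{p-1},X_\mu)$ is a function of $\tau_{p-1}$ and $X_\mu$ alone. Its probability of being bad under $\mathsf P_p$ is at most
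\[
 3\int\mathbf 1\{R(\tau_{p-1},X)\text{ is bad}\}\,\gamma(dX\mid A_\mu^{p-1}).
\]
We integrate this bound against $\mathbb Q_{p-1}\ge\mathbb M$. Under $\mathbb Q_{p-1}$, given $\tau_{p-1}$ and the columns in $K_{p-1}$, the remaining columns are uniform. Fubini's theorem and Proposition~\ref{prop:filter} bound the integral by $3e^{-cd}$. Summing \eqref{eq:hybrid} over $p$ gives $e_P\le\Delta$, after adjusting the constants.

Under $\mathbb Q_P$, given $\tau_P$ and $U_K$, a column $u_j$ with $j\notin K$ is uniform on the sphere of a space of dimension at least $d/2$. This proves claim 1.

For claim 2, clip the predictor to $[-1/2,1/2]$. This does not increase the risk and makes it at most $1$, so we may work under $\mathbb Q_P$ at a cost of $\Delta$. There the expected risk is at least $\E g(Z)^2-\E\ip{f}{f'}_{L^2(\gamma)}$, where $f'$ is obtained by redrawing the columns outside $K$. Now
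\[
 \ip{f}{f'}_{L^2(\gamma)}=\sum_{\xi,\tilde\xi}a_\xi\overline{a_{\tilde\xi}}\,
 \exp\Bigl(-\tfrac12\|\xi_K-\tilde\xi_K\|^2-\tfrac12\|\xi_{K^c}\|^2-\tfrac12\|\tilde\xi_{K^c}\|^2+\epsilon_{\xi\tilde\xi}\Bigr),
\]
where $\epsilon_{\xi\tilde\xi}=\sum_{j,k\notin K}\xi_j\tilde\xi_k\ip{u_j}{u'_k}\ip{v_j}{v'_k}$ has second moment at most $4d^3/D$. Without these terms the sum equals $\E(\E[g(Z)\mid Z_K])^2$. The exponents are nonpositive with or without them, so removing them changes the expectation by at most $2(d^3/D)^{1/2}\le d^{-2}$.
\end{proof}

\section{Spectral passes: proof of Theorem~\ref{thm:spectral}}
\label{app:spectral}

\subsection{Formal statement}

For frames $W_1,W_2$, write $\Pi_\ell=W_\ell W_\ell^\top$ and $\Pi X=\Pi_2X\Pi_1$. The frames \emph{capture} a set $K$ if $\|(I-\Pi_1)u_j\|\le d^{-4}$ and $\|(I-\Pi_2)v_j\|\le d^{-4}$ for all $j\in K$.

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:spectral}]
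\label{thm:spectral-formal}
Let $\Lambda\le\sqrt d$ and $r=r(\Lambda)$. Algorithm~\ref{alg:spectral} can be run as a $P$-stage learner, with $s=0$ and $n\le D^{Cr}e^{\Lambda^2}$, so that for every teacher its output captures $K_P(\Lambda)$ with probability $1-O(1/d)$. It uses only $m$, $r$ and $\Lambda$ from the link.
\end{formaltheorem}

\subsection{Proof}

\paragraph{Proof sketch.}
Lemma~\ref{lem:capture} passes between features and frequencies. Lemma~\ref{lem:isolation} builds, for each frequency near the learned subspace, a response whose cross-layer matrix is essentially that frequency. Frames that fit all the cross-layer matrices must then contain it. Both lemmas are used again for joint training.

\begin{lemma}[Features and frequencies]
\label{lem:capture}
Let $\xi\in\Omega$.
\begin{enumerate}
 \item If the frames capture $K$, then $\|\theta_\xi-\Pi\theta_\xi\|\le\|\xi_{K^c}\|+2d^{-3}$.
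 \item If $\|\theta_\xi(I-\Pi_1)\|$ and $\|(I-\Pi_2)\theta_\xi\|$ are at most $d^{-5}$, then the frames capture $\supp\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any matrix $\theta$, the distance $\|\theta-\Pi\theta\|$ lies between the maximum and the sum of $\|\theta(I-\Pi_1)\|$ and $\|(I-\Pi_2)\theta\|$. Moreover, $\|\theta_\xi(I-\Pi_1)\|^2=\sum_j\xi_j^2\|(I-\Pi_1)u_j\|^2$, and likewise on the other side. For the first claim, apply these facts to the part of $\xi$ in $K$ and use $\|\xi\|\le d$. For the second, use $|\xi_j|\ge1/d$ on the support.
\end{proof}

\begin{lemma}[A response that isolates one frequency]
\label{lem:isolation}
Let $\Lambda\le\sqrt d$ and $r=r(\Lambda)$. Let $\widetilde\Pi$ be an orthogonal projector on $\R^{D\times d}$ with $\|\widetilde\Pi(\theta_\xi-\theta_{\xi'})\|\ge D^{-3}$ for all distinct frequencies. Let $\xi\in\Omega$, and let $\zeta$ in the range of $\widetilde\Pi$ satisfy $\|\theta_\xi-\zeta\|\le\Lambda+1/d$. Then there is a polynomial $\Phi$ in $\widetilde\Pi X$, of degree less than $r$, such that $\psi=e^{-\ii\ip{\zeta}{X}}\Phi$ satisfies
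\[
 \|\Phi\|_{L^2(\gamma)}\le D^{5r}e^{\Lambda^2/2},\qquad\|A_\psi-\theta_\xi\|\le1/D .
\]
\end{lemma}
\begin{proof}
Call $\xi'\ne\xi$ \emph{near} if it lies in the ball of \eqref{eq:crowding} around $\xi$, and \emph{far} otherwise. There are at most $r-1$ near frequencies. With $w_{\xi'}=\widetilde\Pi(\theta_\xi-\theta_{\xi'})$, set
\[
 L(\theta)=\prod_{\xi'\text{ near}}\frac{\ip{\theta-\theta_{\xi'}}{w_{\xi'}}}{\|w_{\xi'}\|^2},\qquad
 \Phi_0(X)=\E_{X'}L(\zeta+X'-\ii X),
\]
where $X'$ is an independent copy of $X$ and the inner product is extended bilinearly. The polynomial $L$ equals $1$ at $\theta_\xi$, vanishes at the near frequencies, and has modulus at most $D^{4r}$ at the far ones. The polynomial $\Phi_0$ depends only on $\widetilde\Pi X$. Each factor of $L(\zeta+X'-\ii X)$ has $L^{2r}$ norm at most $D^3(3d+C\sqrt r)\le D^4$. By the inequalities of Jensen and H\"older, $\|\Phi_0\|_{L^2}\le D^{4r}$.

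The monic Hermite polynomials satisfy $\mathrm{He}_\alpha(X)=\E_{X'}(X+\ii X')^\alpha$ and $\E[e^{\ii\ip{t}{X}}\mathrm{He}_\alpha]=(\ii t)^\alpha e^{-\|t\|^2/2}$. Expanding $L$ around $\zeta$ gives $\E[e^{\ii\ip{\theta-\zeta}{X}}\Phi_0]=L(\theta)e^{-\|\theta-\zeta\|^2/2}$. Hence
\[
 \E\bigl[e^{-\ii\ip{\zeta}{X}}\Phi_0\,\nabla f\bigr]=\sum_{\xi'\in\Omega}\ii\,a_{\xi'}L(\theta_{\xi'})\,e^{-\|\theta_{\xi'}-\zeta\|^2/2}\,\theta_{\xi'} .
\]
Let $\Phi$ be $\Phi_0$ divided by the coefficient of $\theta_\xi$ in this sum, which has modulus at least $e^{-\Lambda^2/2}/(2d)$. This gives the bound on $\Phi$. A far frequency has $\|\theta_{\xi'}-\zeta\|^2\ge\Lambda^2+12r\log D$. After the division, the far terms therefore have total norm at most $d^2D^{4r}D^{-6r}\le1/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral-formal}]
\emph{Estimation.}
For $\psi=e^{-\ii\ip{\zeta}{X}}H_\alpha$, entry $k$ of $A_\psi$ is the mean of
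\begin{equation}
 y\,e^{-\ii\ip{\zeta}{X}}\bigl(\sqrt{\alpha_k+1}\,H_{\alpha+e_k}(X)+\ii\zeta_kH_\alpha(X)\bigr).
 \label{eq:summand}
\end{equation}
This variable has second moment at most $2d^2$. For every $\zeta\in\mathcal Z$, it is a function of $y$, of the code $h$, and of at most $r$ entries of $X$ determined by $(\alpha,k)$.

There are at most $D^{2r}$ pairs $(\alpha,k)$. Give each pair $n_0$ fresh samples, and estimate the real and imaginary parts by the median of means. Since $\log(|\mathcal Z|D^{2r})=O(d\log d)$, with probability $1-d^{-2}$ all the errors are at most $Cd\sqrt{d\log d/n_0}$. With $n_0=D^{Cr}e^{\Lambda^2}$ we obtain
\begin{equation}
 \max_\psi\|\widehat A_\psi-A_\psi\|\le\epsilon_0:=D^{-8r}e^{-\Lambda^2/2}.
 \label{eq:estimation}
\end{equation}

Each sample is read through at most $m^2+r\le2d$ standard Gaussian numbers. We read each of them to $\lfloor d^2/2\rfloor$ binary digits, which uses at most $S$ probes. The digits of the entries of $h$ and $X$ form a family of size less than $2^S$, fixed at the start of the pass. Since $n\le e^{O(d\log d)}$, all the numbers read lie in $[-d,d]$ except with probability $e^{-\Omega(d^2)}$. On that range \eqref{eq:summand} is $e^{O(d\log d)}$-Lipschitz. Rounding thus changes each estimate by $e^{-\Omega(d^2)}$, which is negligible in \eqref{eq:estimation}.

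\emph{Induction on the passes.}
Suppose that the frames entering pass $p$ capture $K_{p-1}$, and let $\Pi_1,\Pi_2$ be the projectors of the new frames. By \eqref{eq:cross}, $A_\psi(I-UU^\top)=0$. The frame $U$ thus achieves the value at most $\epsilon_0$ in the first minimization, and so $\|A_\psi(I-\Pi_1)\|\le2\epsilon_0$ for every response in the list.

Let $\|\xi_{K_{p-1}^c}\|\le\Lambda$. By Lemma~\ref{lem:capture}, some $\zeta\in\mathcal Z$ is within $\Lambda+1/d$ of $\theta_\xi$. Apply Lemma~\ref{lem:isolation} with $\widetilde\Pi$ the identity. The resulting response is a linear combination of listed responses, with coefficients of $\ell_1$ norm at most $D^r\|\Phi\|_{L^2}$. Therefore
\[
 \|\theta_\xi(I-\Pi_1)\|\le1/D+2\epsilon_0D^{6r}e^{\Lambda^2/2}\le d^{-5}.
\]
The same argument bounds $\|(I-\Pi_2)\theta_\xi\|$. By Lemma~\ref{lem:capture}, the new frames capture $K_p$. A union bound over the $P\le d$ passes finishes the proof.
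\end{proof}

\paragraph{Remark (singular vectors).}
The leading $m$ singular vectors of the stacked real and imaginary parts of the $\widehat A_\psi$ minimize the sum of the squared residuals. Using them multiplies the bound $2\epsilon_0$ by at most $(|\mathcal Z|D^{2r})^{1/2}$. For fixed $m$ this is absorbed in the factor $D^{Cr}$, with $C$ now depending on $m$, and the running time is polynomial in $n$.

\section{Joint training: proof of Theorem~\ref{thm:joint}}
\label{app:joint}

\subsection{Formal statement}

\begin{formaltheorem}[Formal version of Theorem~\ref{thm:joint}]
\label{thm:joint-formal}
Let $\Lambda\le\sqrt d$ and $N=D^{r(\Lambda)}e^{\Lambda^2}$. There are parameters $\eta^{-1},\delta^{-1},b,T\le N^C$, depending only on $N$ and the dimensions, such that for every teacher the output of Algorithm~\ref{alg:joint} has risk at most $\mathcal R(K_\infty(\Lambda))+d^{-2}$ with probability $1-O(1/d)$. The algorithm uses $N^{O(1)}$ samples, and its readout has $N^{O(m^2)}$ weights.
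\end{formaltheorem}

\subsection{Proof}

\paragraph{Proof sketch.}
Lemma~\ref{lem:flow} establishes \eqref{eq:potential}. Lemma~\ref{lem:stationary} shows that a point with small $\Gamma$ has learned all of $K_\infty(\Lambda)$. Lemma~\ref{lem:gradient-error} compares the algorithm's step with the population gradient. We then sum the decrease of the potential along the trajectory.

\medskip
Let $F_\star(h)=\E[y\mid h]$ be the optimal readout for the current frames. As a function of $X$ it is
\begin{equation}
 f_\Pi=\E[f\mid\Pi X]=\sum_\xi a_\xi\,e^{-\|\theta_\xi-\Pi\theta_\xi\|^2/2}\,e^{\ii\ip{\Pi\theta_\xi}{X}}.
 \label{eq:fpi}
\end{equation}
Define $\Theta=\tr G_1^{-1}+\tr G_2^{-1}$ and $\mathcal L=\E(f-f_\Pi)^2$. Both depend only on the column spaces of $W_1,W_2$. We extend them in this way to all matrices of full column rank, so that orthonormalization leaves them unchanged. Let $(\dot W_1,\dot W_2)$ be minus the gradient of $\frac12\E(y-F(W_2^\top XW_1))^2$, with $F$ held fixed at $F_\star$. Dots denote derivatives in this direction.

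\begin{lemma}[Decrease of the potential]
\label{lem:flow}
If $G_1$ and $G_2$ are invertible, then $\dot\Theta\le-2\Gamma$, $\dot{\mathcal L}\le0$ and $\|\dot W_\ell\|\le d^2$. Moreover $\Gamma=\E\|J-\Pi J\|^2$, where $J=\E[\nabla f\mid\Pi X]$.
\end{lemma}
\begin{proof}
We have $J=VBU^\top$, with $B=\diag(\E[\nabla g(Z)\mid\Pi X])$ and $\|B\|\le d$. Differentiating under the conditional expectation, and integrating by parts in $X-\Pi X$, gives
\[
 \nabla F_\star(h)=W_2^\top JW_1,\qquad\E[(y-f_\Pi)X\mid\Pi X]=J-\Pi J .
\]
The second identity is the formula for $\Gamma$. Since $(J-\Pi J)^\top\Pi_2=(I-\Pi_1)J^\top\Pi_2$,
\[
 \dot W_1=\E\bigl[(y-f_\Pi)X^\top W_2\nabla F_\star(h)\bigr]=(I-\Pi_1)UM_1U^\top W_1,\qquad M_1=\E[B^\top G_2B].
\]
In the same way, $\dot W_2=(I-\Pi_2)VM_2V^\top W_2$ with $M_2=\E[BG_1B^\top]$. This gives the norm bound, and
\[
 \dot G_\ell=(I-G_\ell)M_\ell G_\ell+G_\ell M_\ell(I-G_\ell),\qquad
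 \dot\Theta=-2\sum_{\ell=1,2}\tr\bigl((G_\ell^{-1}-I)M_\ell\bigr).
\]
Let $\alpha_l,\beta_k\in(0,1]$ be the eigenvalues of $G_1$ and $G_2$. Let $B_{kl}$ be the entries of $B$ in the eigenbasis of $G_2$ on the left and of $G_1$ on the right. Then
\[
 \dot\Theta=-2\sum_{k,l}\E B_{kl}^2\Bigl(\frac{\beta_k}{\alpha_l}+\frac{\alpha_l}{\beta_k}-\alpha_l-\beta_k\Bigr),\qquad
 \Gamma=\sum_{k,l}\E B_{kl}^2\,(1-\alpha_l\beta_k).
\]
The first bracket is at least $2-\alpha_l-\beta_k\ge1-\alpha_l\beta_k$, so $\dot\Theta\le-2\Gamma$.

The risk of the network with its readout frozen at $F_\star$ is a smooth upper bound for $\mathcal L$, with equality at the current frames. The two functions have the same gradient there. Hence $\dot{\mathcal L}=-2\sum_\ell\|\dot W_\ell\|^2$.
\end{proof}

\begin{lemma}[A small cross-layer operator means that the staircase is finished]
\label{lem:stationary}
If $\Theta\le2D^2$ and $\Gamma\le N^{-12}$, then the frames capture $K=K_\infty(\Lambda)$, and $\mathcal L\le\mathcal R(K)+d^{-2}/2$.
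\end{lemma}
\begin{proof}
The bound on $\Theta$ gives $G_\ell\succeq I/(2D^2)$. Hence $\|\Pi(\theta_\xi-\theta_{\xi'})\|\ge\|\xi-\xi'\|/(2D^2)\ge D^{-3}$ for distinct frequencies, and Lemma~\ref{lem:isolation} applies with $\widetilde\Pi=\Pi$.

Suppose that the frames capture $K_{p-1}$, and let $\|\xi_{K_{p-1}^c}\|\le\Lambda$. By Lemma~\ref{lem:capture} we may take $\zeta=\Pi\theta_\xi$. The resulting response is a function of $\Pi X$, so $A_\psi-\Pi A_\psi=\E[\psi(J-\Pi J)]$. By Cauchy--Schwarz,
\[
 \|\theta_\xi-\Pi\theta_\xi\|\le1/D+D^{5r}e^{\Lambda^2/2}\sqrt\Gamma\le2/D .
\]
Lemma~\ref{lem:capture} shows that the frames capture $K_p$. By induction they capture $K$.

The variables $\widehat Z_j=\ip{\Pi(v_ju_j^\top)}{X}$ are functions of the code, and $\|\widehat Z_j-Z_j\|_{L^2}\le2d^{-4}$ for $j\in K$. The function $\E[g(Z)\mid Z_K]$ is $d$-Lipschitz in $Z_K$. Evaluating it at $\widehat Z_K$ gives $\sqrt{\mathcal L}\le\sqrt{\mathcal R(K)}+2\sqrt m\,d^{-3}$, which implies the claim.
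\end{proof}

\begin{lemma}[Errors of the readout and the gradient]
\label{lem:gradient-error}
For each $\epsilon\in(0,1)$ there are $\delta^{-1},b\le(D/\epsilon)^C$ such that, at any frames, the fitted readout satisfies $\E\|F_w-F_\star\|_{L^2}^2\le\epsilon$, and the descent direction of the algorithm is at expected distance at most $\epsilon$ from $(\dot W_1,\dot W_2)$.
\end{lemma}
\begin{proof}
The code $h$ is standard Gaussian. By \eqref{eq:fpi}, $F_\star$ is a combination of cosines with frequencies of norm at most $d$ and total weight at most $1/2$. Moving each cosine to the net changes $F_\star$ by at most $\delta$ in $L^2$. The Rademacher bound for an $\ell_1$ ball of bounded features \citep[Ch.~26]{ssbd2014} gives, for $e=F_w-F_\star$,
\[
 \E\|e\|_{L^2}^2\le\delta^2+C\sqrt{\frac{\log(2|\mathcal N|)}{b}},\qquad\log|\mathcal N|\le Cm^2\log(d/\delta).
\]
The function $e$ is also a combination of such cosines, of total weight at most $3/2$. Gaussian integration by parts gives
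\[
 \|\nabla e\|_{L^2}^2=\E_h\bigl[e\,(\ip{h}{\nabla e}-\tr\nabla^2e)\bigr]\le Cd^2\|e\|_{L^2}.
\]
The per-sample descent directions are $(y-F(h))X^\top W_2\nabla F(h)$ and $(y-F(h))XW_1\nabla F(h)^\top$. Replacing $F_\star$ by $F_w$ changes their means by at most
\[
 C\sqrt{Dd}\,\bigl(d\|e\|_{L^2}+\|\nabla e\|_{L^2}\bigr)\le D\|e\|_{L^2}^{1/2}.
\]
Their second moments are at most $4Dd^3$, so the fresh batch adds an expected error of at most $D/\sqrt b$. Polynomial choices of $\delta^{-1}$ and $b$ make all these terms small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint-formal}]
\emph{Initialization.}
The span of $W_2$ is that of a $D\times m$ standard Gaussian matrix $Y$, so $G_2\succeq\sigma_{\min}(Y^\top V)^2\|Y\|_{\rm op}^{-2}I$. An $m\times m$ standard Gaussian matrix has least singular value below $t/\sqrt m$ with probability $O(t)$ \citep{edelman1988}. Also $\|Y\|_{\rm op}^2\le9D$ except with exponentially small probability. Taking $t=1/d$ gives $\tr G_2^{-1}\le9Dd^3$, and the same bound holds for $G_1$. Thus $\Theta_0\le D^2$ with probability $1-O(1/d)$.

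\emph{One step.}
Consider frames with $\Theta\le2D^2$. Within distance $D^{-3}$ of them we have $G_\ell\succeq I/(4D^2)$, so the first two derivatives of $\Theta$ are bounded by a fixed power of $D$. The same is true of
\[
 \mathcal L=\E f^2-\sum_{\xi,\xi'}a_\xi\overline{a_{\xi'}}\exp\bigl(-\tfrac12\|\xi\|^2-\tfrac12\|\xi'\|^2+\ip{\theta_\xi}{\Pi\theta_{\xi'}}\bigr),
\]
because the exponents are nonpositive. Suppose that $\eta\le D^{-4}$ and that the error in the descent direction is at most $\eta$. Taylor's theorem and Lemma~\ref{lem:flow} give, for a constant $C_1$,
\begin{equation}
 \Theta_{t+1}\le\Theta_t-2\eta\Gamma_t+D^{C_1}\eta^2,\qquad\mathcal L_{t+1}\le\mathcal L_t+D^{C_1}\eta^2 .
 \label{eq:step}
\end{equation}

\emph{The trajectory.}
Choose $\eta=N^{-12}D^{-C_1-4}$ and $T=\lceil D^2N^{12}/\eta\rceil$, so that $TD^{C_1}\eta^2\le2D^{-2}$. Apply Lemma~\ref{lem:gradient-error} with $\epsilon=\eta/(dT)$. By Markov's inequality, with probability $1-O(1/d)$ every descent direction has error at most $\eta$, and the final readout has squared error at most $\eta$.

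By induction, $\Theta_t\le2D^2$ and \eqref{eq:step} holds at every step. Summing it gives $2\eta\sum_{t<T}\Gamma_t\le2D^2$. Some $t<T$ therefore has $\Gamma_t\le N^{-12}$. By Lemma~\ref{lem:stationary} and the second inequality in \eqref{eq:step},
\[
 \mathcal L_T\le\mathcal R(K_\infty(\Lambda))+d^{-2}/2+2D^{-2}.
\]
The final risk is $\mathcal L_T+\|F_w-F_\star\|_{L^2}^2$, which proves the theorem.
\end{proof}

\paragraph{Remark (running time).}
The readout fit is a convex problem, and the proof only needs it to be solved to accuracy $N^{-O(1)}$. For fixed $m$, the whole algorithm runs in time polynomial in $N$.

\section{The trade-off and the staircases: proofs of the corollaries}
\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:spectral-formal} at $\Lambda=\Lambda_P$ gives $\log n_P^\star\le\Lambda_P^2+Cr\log D=(1+o(1))\Lambda_P^2$.

For the converse, fix a small $\varepsilon$ and apply Theorem~\ref{thm:lower-formal} at $\Lambda=(1-\varepsilon)\Lambda_P$. Some feature lies outside $K_P(\Lambda)$. If $\log n\le(1-4\varepsilon)\Lambda_P^2$, then
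\[
 \Delta\le Cd\bigl(e^{-\varepsilon\Lambda_P^2/2}+e^{\Lambda_P^2/2-cd}\bigr)\to0 .
\]
By claim 1 of that theorem and Markov's inequality, this feature is recovered with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
The frequencies are $\pm\lambda(e_1+\dots+e_t)$, with coefficients of modulus $1/(4m)$, so Assumption~\ref{ass:link} holds. If $k=\lfloor\Lambda^2/\lambda^2\rfloor$, then $K_p(\Lambda)=[\min(pk,m)]$. Hence $\Lambda_P^2=\lambda^2\lceil m/P\rceil$ and $\Lambda_\infty=\lambda$.

A ball of radius $\rho$ around a frequency contains at most $3\rho^2/\lambda^2+1$ frequencies. At $\Lambda^2=k\lambda^2$, the radius in \eqref{eq:crowding} satisfies $\rho^2\le8k\lambda^2+32r\log D$. When $\lambda^2\ge200\log D$, the count is thus at most $24k+r/2+1$, and so
\[
 r(\lambda\sqrt k)\le50k .
\]
The first assertion now follows from Corollary~\ref{cor:exact}.

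Let $\lambda^2=200\log D$. Theorem~\ref{thm:spectral-formal} gives $n_P^\star\le d^{O(m/P)}$. Theorem~\ref{thm:lower-formal}, with $\varepsilon=0.1$ and $\Lambda^2=0.9\Lambda_P^2$, gives $\Delta\to0$ for $n\le e^{\Lambda_P^2/2}$. This proves claim 1.

The terms of \eqref{eq:plain} are orthogonal and of equal variance up to errors $O(e^{-\lambda^2/2})$. A term with $t>j$ has conditional mean $O(e^{-\lambda^2/2})$ given $Z_{[j]}$. Therefore
\[
 \Var g(Z)=\frac1{8m}+O(D^{-100}),\qquad\mathcal R([j])=\frac{m-j}{8m^2}+O(D^{-100}).
\]
Claim 2 follows from Theorem~\ref{thm:lower-formal} with $\varepsilon=1/2$ and $\Lambda^2=k\lambda^2$, since then $\Delta\le d^{-2}$. Claim 3 is Theorem~\ref{thm:joint-formal} at $\Lambda=\lambda$, where $N\le D^{250}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gated}]
The frequencies are $\pm e_1$ and $\pm(\sqrt d\,e_{t-1}+e_t)$ for $t\ge2$, so Assumption~\ref{ass:link} holds. Apart from the pair $\pm e_1$, any two of them are at distance at least $\sqrt d-1$. Hence $r(1)\le2$. For $1\le\Lambda<\sqrt d$ and $p\le m$ we have $K_p(\Lambda)=[p]$.

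Theorems~\ref{thm:spectral-formal} and~\ref{thm:joint-formal} at $\Lambda=1$, with the remarks that follow their proofs, give the upper bounds. Theorem~\ref{thm:lower-formal}, with $\varepsilon=1/2$ and $\Lambda=\sqrt d/2$, gives $\Delta\le e^{-cd}$ for $n\le e^{cd}$, if $c$ is small enough. This proves $n_{m-1}^\star\ge e^{cd}$.

Finally, the terms of \eqref{eq:gated} are orthogonal up to $e^{-\Omega(d)}$. Given $Z_{[P]}$, the sine with $t=P+1$ has conditional mean $e^{-1/2}\sin(\sqrt d\,Z_P)$, and the later ones have conditional mean at most $e^{-d/2}$ in absolute value. Up to errors $e^{-\Omega(d)}$, it follows that
\[
 \Var g(Z)=\frac{m-e^{-2}}{8m^2},\qquad\mathcal R([P])=\frac{m-P-e^{-1}}{8m^2}.
\]
Since $m^2\le d$, claim 2 of Theorem~\ref{thm:lower-formal} gives an expected risk of at least $(m-P-\frac12)/(8m^2)$, which is at least the stated bound.
\end{proof}

\end{document}
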